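# Optimal Guarantees for Domain Adaptation: Exact Bounds and the Value of Inductive Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouvier et al. (2020) bound the target risk of a classifier by its weighted source risk, an invariance error, a transferability error and a noise term. They also state a version that uses an inductive bias in place of target labels. We determine the best guarantees available under their hypotheses. First, we compute the exact worst-case target risk given the terms of their bound. The noise term disappears, and the coefficient of the invariance error drops from 6 to 1. Second, we show that their inductive bound is false as stated, and we find all constants for which it is true. Third, we show that the inductive bias is worth more than any bound on a single classifier can reveal. From $M$ representations and $n$ unlabelled target samples, a one-pass procedure attains the minimax risk of the given instance, with the strength of the bias relaxed by a factor $1+\gamma$, up to an error $O(\log M/(\gamma^2 n))$. We prove a matching lower bound.

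**Keywords:** Unsupervised Domain Adaptation · Invariant Representations · Inductive Bias · Minimax Rates

## 1 Introduction

Unsupervised Domain Adaptation (UDA) seeks a classifier for a *target* domain in which only inputs are observed, using a labelled *source* domain. Following the analysis of [3], a common strategy is to learn a representation whose distribution is the same in both domains [4]. This can be harmful when class proportions differ [5,6], so the source is often reweighted as well.

Bouvier, Very, Chastagnol, Tami and Hudelot [1] treat representations and weights in a single bound. Their transferability error depends on target labels. To remove this dependence, they assume an *inductive bias*: on each representation, one can build a classifier whose target risk is at most $\beta$ times that of the best source classifier. Two questions follow. Which terms of these bounds are necessary? How small a risk can any method guarantee under this bias?

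We answer both questions:

1. We give the **exact worst-case target risk** in terms of the quantities of [1] (Bound 2, Proposition 1). It implies their main bound, and no nondecreasing function of those quantities improves it at any point.
2. We give a two-point counterexample to the inductive bound of [1]. We prove a replacement that is attained for every $\beta\in(0,1)$, and we **characterize all valid constants** (Bound 3, Proposition 2).
3. We give a procedure that approaches the **minimax risk of each instance** at a fast rate (Bound 4). It needs neither importance weights nor invariance. It covers bounded convex losses and the case $\beta=1$, where the bound of [1] is undefined.
4. We prove that this rate is **optimal** in the sample size, the number of representations and the relaxation (Proposition 4).

## 2 Preliminaries

Let $\Delta$ be the probability simplex in $\mathbb R^C$, $C\ge2$, with vertices $e_1,\dots,e_C$. Labels $Y$ are vertices. A representation $\varphi\in\Phi$ maps $X$ to $Z=\varphi(X)\in\mathcal Z$, and a classifier $g\in\mathcal G$ maps $\mathcal Z$ to $\Delta$. All maps are measurable.

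Until Section 5 the loss is $\ell(p,y)=\|p-y\|^2\in[0,2]$. The risk in domain $D$ is $\varepsilon_D(h)=\mathbb E_D[\ell(h(X),Y)]$. The expected loss against a label drawn from $q\in\Delta$ is
$$L(p,q):=\sum_c q_c\,\ell(p,e_c)=1+\|p\|^2-2\,p\cdot q .\tag{1}$$

A weight is a function $w:\mathcal Z\to\mathbb R^+$ with $\mathbb E_S[w(Z)]=1$. We write $w\cdot S$ for the reweighted source and $\mathbf f_D(z)=\mathbb E_D[Y\mid Z=z]$. The framework of [1] uses two classes of critics, $\mathcal F$ with values in $[-1,1]$ and $\mathcal F_C$ with values in $[-1,1]^C$, such that:

- (A1) both classes are convex and symmetric;
- (A2) $\mathcal G\subset\mathcal F_C$, and $\mathbf f\cdot\mathbf f'\in\mathcal F$ for all $\mathbf f,\mathbf f'\in\mathcal F_C$;
- (A3) $\mathbf f_S,\mathbf f_T\in\mathcal F_C$;
- (A4) $\mathcal F$ separates distributions on $\mathcal Z$.

The invariance and transferability errors are
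$$\mathrm{INV}=\sup_{f\in\mathcal F}\{\mathbb E_T[f]-\mathbb E_{w\cdot S}[f]\},\qquad \mathrm{TSF}=\sup_{\mathbf f\in\mathcal F_C}\{\mathbb E_T[Y\cdot\mathbf f]-\mathbb E_{w\cdot S}[Y\cdot\mathbf f]\}.$$
For $\tilde g\in\mathcal G$, the approximated error $\widehat{\mathrm{TSF}}$ is obtained by replacing $Y$ with $\tilde g(Z)$ in the target expectation. We leave the dependence on $(w,\varphi)$ implicit.

**Bound 1 (Bouvier et al. [1, Bound 3]).** *Under (A1)–(A4), for all $g$, $\varphi$ and $w$,*
$$\varepsilon_T(g\varphi)\le\varepsilon_{w\cdot S}(g\varphi)+6\,\mathrm{INV}+2\,\mathrm{TSF}+\varepsilon_T(\mathbf f_T\varphi).$$

**Definition 1 (Inductive design, after [1]).** *The classifier $\tilde g$ is an inductive design at level $\beta\in(0,1]$ relative to $g$ if*
$$\varepsilon_T(\tilde g\varphi)\le\beta\,\varepsilon_T(g\varphi).\tag{2}$$

In [1], $g$ is the best source classifier and such a $\tilde g$ is assumed to be available for every $\varphi$. For $\beta<1$, Bound 4 of that paper asserts
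$$\varepsilon_T(\tilde g\varphi)\le\frac{\beta}{1-\beta}\Big(a\,\varepsilon_{w\cdot S}(g\varphi)+b\,\mathrm{INV}+c\,\widehat{\mathrm{TSF}}+d\,\varepsilon_T(\mathbf f_T\varphi)\Big)\tag{3}$$
with $(a,b,c,d)=(1,6,2,1)$, where $g$ minimizes the weighted source risk.

The published proofs of both statements apply the triangle inequality to the squared loss, which does not satisfy it. We will see that Bound 1 is nevertheless true, whereas (3) fails with these constants.

## 3 Theory

We state the optimal form of Bound 1 (3.1) and then show that it is attained everywhere (3.2).

### 3.1 An exact bound of the target risk

For $r,i,t\ge0$, define
$$\Psi(r,i,t):=\min\Big\{2,\ \ r+i+2t,\ \ 2\sqrt{(1-1/C)\,r}+2t\Big\}.$$

**Bound 2.** *Under (A1) and (A2) alone, for all $g$, $\varphi$ and $w$,*
$$\varepsilon_T(g\varphi)\le\Psi\big(\varepsilon_{w\cdot S}(g\varphi),\mathrm{INV},\mathrm{TSF}\big).$$

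The proof is in Appendix A.1. The second entry of $\Psi$ implies Bound 1 and shows that its noise term is unnecessary. The third entry contains no invariance error. Hence a lack of invariance costs at most $2\sqrt{\varepsilon_{w\cdot S}(g\varphi)}$, however weak the critics are.

### 3.2 Tightness at every point

**Proposition 1.** *For every $C\ge2$ and $r,i,t\ge0$, there is a finite problem satisfying (A1)–(A4), with $w=1$ and $\varepsilon_T(\mathbf f_T\varphi)=0$, in which*
$$\varepsilon_S(g\varphi)\le r,\qquad\mathrm{INV}\le i,\qquad\mathrm{TSF}\le t,\qquad\varepsilon_T(g\varphi)=\Psi(r,i,t).$$

The proof is in Appendix A.2. It follows that every valid bound which is nondecreasing in the four terms of Bound 1 is pointwise at least $\Psi$.

## 4 The price of Inductive Bias

We now remove target labels from the bound (4.1) and determine what this costs in the constants (4.2).

### 4.1 A guarantee without target labels

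**Bound 3.** *Assume (A1), (A2), and let $g,\tilde g\in\mathcal G$ satisfy (2) with $\beta<1$. For every $w$,*
$$\varepsilon_T(\tilde g\varphi)\le\frac{\beta}{1-\sqrt\beta}\ \Psi\big(\varepsilon_{w\cdot S}(g\varphi),\mathrm{INV},\widehat{\mathrm{TSF}}\big).\tag{4}$$
*If moreover $\varepsilon_{w\cdot S}(g\varphi)\le\varepsilon_{w\cdot S}(\tilde g\varphi)$, as holds for the best weighted source classifier, then*
$$\varepsilon_T(\tilde g\varphi)\le\frac{2\beta}{(1-\sqrt\beta)^2}\big(\mathrm{INV}+2\,\widehat{\mathrm{TSF}}\big).\tag{5}$$

The proof is in Appendix A.3. In (3), target labels still enter through the noise term. Given $\beta$, they do not enter the right-hand sides of (4) and (5) at all. Inequality (5) also removes the source risk.

### 4.2 Which constants are valid?

**Proposition 2.** *Consider all problems satisfying (A1)–(A4) and (2) with $\beta<1$, in which $g$ minimizes the weighted source risk over $\mathcal G$.*

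1. *For $a,b,c,d\ge0$, inequality (3) holds in all these problems if and only if*
$$a\ge2,\qquad b\ge1,\qquad a+b\ge4,\qquad c\ge4 .$$
2. *For every $\beta\in(0,1)$, there is a problem in which (4) is an equality between positive numbers.*
3. *The exponent $2$ in the denominator of (5) cannot be lowered, even at the cost of a constant factor.*

The proof is in Appendix A.4. In particular, the constants $(1,6,2,1)$ are not valid. This failure does not depend on a special choice of critics. Problem III of the proof has two points and gives $\varepsilon_T(\tilde g\varphi)=1.6038$, while the asserted bound is below $0.97$ for every class of critics with values in $[-1,1]^2$.

## 5 Towards Optimal Domain Adaptation

Bound 3 uses one representation at a time, although the inductive bias is assumed for all of them. We identify the best guarantee that the full assumption permits (5.1), reach it from samples (5.2), and show that the rate is optimal (5.3).

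In this section, $\ell(p,y)\in[0,2]$ is any loss that is continuous and convex in $p\in\Delta$. This includes the squared loss and $2(1-p\cdot y)$, which is twice the error probability of a randomized classifier. We keep $L(p,q)=\sum_cq_c\ell(p,e_c)$ and set $H(q):=\min_{p\in\Delta}L(p,q)$, a concave function.

### 5.1 The value of an inductive bias

For each $\varphi\in\Phi$, let $h_\varphi$ be the reference classifier and $\tilde h_\varphi$ the inductive one, both composed with $\varphi$. A *labelling* is a map $q:\mathcal X\to\Delta$, read as a candidate for the target law of $Y$ given $X$. Write $\varepsilon_q(h):=\mathbb E_T[L(h(X),q(X))]$.

**Definition 2.** *For $\beta>0$, let*
$$\mathcal Q_\beta:=\{q:\ \varepsilon_q(\tilde h_\varphi)\le\beta\,\varepsilon_q(h_\varphi)\ \text{ for all }\varphi\in\Phi\},\qquad V(\beta):=\sup_{q\in\mathcal Q_\beta}\mathbb E_T[H(q(X))].$$

The inductive bias says exactly that the true labelling lies in $\mathcal Q_\beta$. The number $V(\beta)$ is a generalized maximum entropy in the sense of Grünwald and Dawid [10]. It depends on the target only through the law of $X$.

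**Proposition 3.** *Suppose $\mathcal Q_\beta\neq\emptyset$.*

1. *Every procedure that sees no target label has worst-case expected risk at least $V(\beta)$ over $\mathcal Q_\beta$, even if it knows $p_S(x,y)$ and $p_T(x)$.*
2. *For the squared loss and $\beta<1$, under (A1) and (A2), $V(\beta)$ is at most the infimum over all $(w,\varphi)$ of the right-hand side of (4).*
3. *$V(\beta')\to V(\beta)$ as $\beta'\downarrow\beta$.*

The proof is in Appendix A.5.

### 5.2 A learning procedure

Fix $M$ pairs $(h_j,\tilde h_j)$ from the family. We call them a *$\delta$-cover* if, for each $\varphi\in\Phi$, there is a $j$ such that
$$\mathbb E_T\max_y|\ell(h_\varphi(X),y)-\ell(h_j(X),y)|\le\delta$$
and the same inequality holds for $\tilde h_\varphi$ and $\tilde h_j$. When $\Phi$ is finite, one may take $M=|\Phi|$ and $\delta=0$.

Define $R_j(x)\in\mathbb R^C$ by $R_0=0$ and
$$R_j(x)_c:=\ell(\tilde h_j(x),e_c)-\beta\,\ell(h_j(x),e_c),\qquad 1\le j\le M .$$

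**Procedure.** The inputs are $\gamma\in(0,1]$ and i.i.d. target inputs $x_1,\dots,x_n$, independent of the pairs. Set $\Lambda=4/\gamma$, $\eta=\gamma/12$ and $\omega_{1,j}=1$ for $0\le j\le M$. For $k=1,\dots,n$:

1. Set $\lambda_{k,j}=\Lambda\,\omega_{k,j}/\sum_{j'=0}^M\omega_{k,j'}$ and $v_k=\sum_j\lambda_{k,j}R_j$.
2. Define $(p_k(x),q_k(x))$ as a saddle point of $L(p,q)-v_k(x)\cdot q$, minimized over $p\in\Delta$ and maximized over $q\in\Delta$.
3. Update $\omega_{k+1,j}=\omega_{k,j}\big(1+\eta\,q_k(x_k)\cdot R_j(x_k)\big)$.

The output is $\hat h=\frac1n\sum_kp_k$.

Saddle points exist by the minimax theorem. Their set is compact and has closed graph as a function of $v_k(x)$, so they can be selected measurably. For the squared loss, completing the square gives
$$p_k(x)=q_k(x)=\Pi_\Delta\Big(\sum_{j=1}^M\lambda_{k,j}\big(\tilde h_j(x)-\beta h_j(x)\big)\Big),$$
where $\Pi_\Delta$ is the Euclidean projection on $\Delta$, also called sparsemax [19].

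**Bound 4.** *Let $\beta\in(0,1]$, let the true labelling lie in $\mathcal Q_\beta$, and let the pairs form a $\delta$-cover. Then*
$$\mathbb E\,\varepsilon_T(\hat h)\le V\big((1+\gamma)\beta\big)+\frac{48\log(M+1)}{\gamma^2n}+\frac{8\delta}{\gamma}.$$

The proof is in Appendix A.6. The leading constant is $1$. The remainder does not depend on $C$, on $1-\beta$, or on any divergence between the domains.

For finite $\Phi$ and $\gamma=n^{-1/3}$, the bound tends to $V(\beta)$. By Proposition 3, this limit is at least as good as (4) with the best weights and the best representation. No method can guarantee a smaller risk under the same assumption, on any instance.

### 5.3 Optimality of the rate

**Proposition 4.** *Take the squared loss, $C=3$ and $\beta=1/2$. Let $M\ge2$, $n\ge1$ and $0<\gamma\le1/200$. There are a source distribution, $M$ representations with their pairs, and $M$ target distributions satisfying the inductive bias, with the following property. For every procedure that knows the source and receives $n$ unlabelled target samples, one of these targets satisfies*
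$$\mathbb E\,\varepsilon_T(\hat h)\ge V\big((1+\gamma)\beta\big)+10^{-6}\min\Big\{1,\frac{\log M}{\gamma^2n}\Big\}.$$

The proof is in Appendix A.7. Taking $\gamma$ small shows that the relaxation is necessary. For every $n$, some problem forces an excess of $10^{-6}$ over $V(\beta)$ itself.

## 6 Illustrations

We work out three small examples with the squared loss and $C=2$.

*Combining representations.* Let $X$ be uniform on $\{1,2\}$ in both domains. All source labels are $e_2$ and all target labels are $e_1$. Let $\Phi$ consist of the identity and the swap. Let $\mathcal G=\{g,\tilde g\}$ with $g\equiv e_2$ and $\tilde g(z)=e_z$. Then (2) holds with $\beta=1/2$ for both representations.

Every hypothesis in $\mathcal G\circ\Phi$ has target risk at least $1$. So every valid bound on such a hypothesis is at least $1$, whatever weights or divergence it uses.

Now let $q\in\mathcal Q_{(1+\gamma)/2}$, and let $u$ be the risk of the constant classifier $e_1$ under $q$. Summing the two constraints gives $2\le(1+\gamma)(2-u)$, so $u\le2\gamma$. Hence $V((1+\gamma)/2)\le2\gamma$, and Bound 4 gives a risk of $O(n^{-1/3})$.

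*A weak bias can suffice.* Let $\mathcal X$ be a single point, $g=(1-\alpha,\alpha)$ with $0<\alpha<1/2$, and let $\tilde g=e_1$ be its hard pseudo-label. If $e_2$ has probability $u$, then (2) with $\beta=1$ reads $u\le\alpha^2+u(1-2\alpha)$. Thus $u\le\alpha/2$ and $V(1)\le\alpha$.

*Soft predicted labels alone do not.* If $\tilde h_\varphi=h_\varphi$ for all $\varphi$, as in the algorithm of [1], every labelling lies in $\mathcal Q_1$. Then $V(1)=1/2$, the risk of the uniform prediction. Any guarantee for this choice needs a further assumption, at every sample size.

## 7 Related work

Concerning adaptation bounds, the closest work is [1], whose framework and inductive assumption we adopt. Its inductive bound is reused for active adaptation in [2]. Proposition 2 affects that derivation, though not necessarily its conclusion. Other bounds combine label weights with conditional alignment [7,8], or use optimal transport [9]. They contain terms that depend on target labels and use different discrepancies, so they are not comparable term by term with Bound 2. They also concern one hypothesis at a time, and are therefore subject to the first example of Section 6.

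Concerning learning from constraints, the duality between minimax prediction and maximum entropy is developed in [10]. Balsubramani and Freund [11,12] introduced minimax aggregation on an unlabelled set under known bounds on the risks of an ensemble. Step 2 of our procedure is a multiclass form of their Lagrangian rule. An and Dasgupta [13] prove transductive rates that scale with the norm of the optimal multipliers. Out-of-sample guarantees of order $n^{-1/2}$ are given for related formulations in [14,15].

Compared with these works, Bound 4 trades a relative relaxation of the constraints for a $1/n$ rate, with no condition on strict feasibility or on the optimal multipliers. Its proof is unchanged if $\beta L(h_j,q)$ is replaced by a constant $b_j\in[0,2]$, so it also applies to the risk constraints of [11,12]. We are not aware of an earlier version of this rate or of the lower bound.

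Concerning techniques, the update and its second-order analysis are the Prod method of [16], and the averaging is online-to-batch conversion [17]. Absorbing second-order terms into a relative relaxation is familiar from packing and covering algorithms [18]. The factor $\gamma^{-2}$ parallels the sample complexity of supervised boosting [20].

## 8 Conclusion

We have determined the exact form of the main bound of [1] and the valid constants in its inductive version. We have also shown that the full value of the inductive bias can be reached from unlabelled data at an optimal rate.

The inductive guarantees require a valid level $\beta$ to be known, and unlabelled data cannot in general certify one. The sample bounds hold in expectation, the lower bound is proved at $\beta=1/2$, and we report no experiments. Estimating $\beta$ from a few target labels is a natural next question.

## A Proofs

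In A.1–A.4 we omit $\varphi$ from the notation.

### A.1 Proof of Bound 2

We prove a statement that covers true and predicted labels together. Bound 2 is the case $q=\mathbf f_T$.

**Lemma 1.** *Assume (A1) and (A2). Let $q:\mathcal Z\to\Delta$ and $t=\sup_{\mathbf f\in\mathcal F_C}\{\mathbb E_T[q\cdot\mathbf f]-\mathbb E_{w\cdot S}[Y\cdot\mathbf f]\}$. Then $\mathbb E_T[L(g,q)]\le\Psi(\varepsilon_{w\cdot S}(g),\mathrm{INV},t)$ for all $g\in\mathcal G$.*

*Proof.* First, $\|g\|^2\in\mathcal F$ and $-g\in\mathcal F_C$. By (1),
$$\mathbb E_T[L(g,q)]\le\mathbb E_{w\cdot S}[1+\|g\|^2-2Y\cdot g]+\mathrm{INV}+2t=\varepsilon_{w\cdot S}(g)+\mathrm{INV}+2t .$$

Second, $\|g\|\le1$ gives $L(g,q)\le2(1-g\cdot q)\le2$. Hence
$$\mathbb E_T[L(g,q)]\le2\,\mathbb E_{w\cdot S}[1-Y\cdot g]+2t .$$
The coordinates of $g$ other than $g_c$ sum to $1-g_c$, so Cauchy–Schwarz gives $\ell(g,e_c)\ge\frac C{C-1}(1-g_c)^2$. By Jensen's inequality, $\mathbb E_{w\cdot S}[1-Y\cdot g]\le\sqrt{(1-1/C)\,\varepsilon_{w\cdot S}(g)}$. $\square$

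### A.2 Proof of the tightness of Bound 2

**Choice of critics.** In the examples here and in A.4, $\mathcal X=\mathcal Z$ is finite, $\Phi=\{\mathrm{id}\}$ and $w=1$. We specify $\mathbf f_S$ and $\mathbf f_T$ at every point, including points of mass zero.

Call $\mathbf f_S$, $\mathbf f_T$ and the elements of $\mathcal G$ the *generators*. Let $\mathcal F_C$ be their symmetric convex hull. Let $\mathcal F$ be the symmetric convex hull of their pairwise scalar products, squares included, and of the functions $\epsilon\mathbf 1_{\{z\}}$. Then (A1)–(A4) hold, and each supremum is a maximum of absolute differences over these finite lists.

In every example, either the two laws of $Z$ agree, or some product has different means under them. So the indicators do not affect $\mathrm{INV}$ when $\epsilon>0$ is small enough.

*Proof of Proposition 1.* Put
$$\kappa=\frac C{C-1},\qquad u=\min\Big\{1,\frac{r+i}2,\sqrt{r/\kappa}\Big\},\qquad\tau=\min\{t,1-u\},$$
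so that $\Psi(r,i,t)=2(u+\tau)$. Let $p=(1-u,\frac u{C-1},\dots,\frac u{C-1})$ and $v=1-\|p\|^2=2u-\kappa u^2$.

Since $2u-r\le v$, there is $s\in[0,1]$ with $sv=(2u-r)_+$. We take $s=0$ if $2u\le r$. Note that $sv\le i$.

On $\mathcal Z=\{0,\dots,C\}\times\{1,2\}$, let $\mathcal G=\{g\}$ and
$$g(0,j)=p,\qquad g(k,j)=e_k\ \ (k\ge1),\qquad\mathbf f_S\equiv e_1,\qquad\mathbf f_T(k,j)=e_j .$$
The target gives mass $\tau$ to $(1,2)$, mass $1-u-\tau$ to $(1,1)$, and mass $u/(C-1)$ to each $(k,1)$ with $k\ge2$. The source law of $Z$ is $(1-s)p_T+s\nu$, where $\nu$ gives mass $\tau$ to $(0,2)$ and $1-\tau$ to $(0,1)$.

First, the risks are $\varepsilon_T(\mathbf f_T)=0$, $\varepsilon_T(g)=2(u+\tau)$ and
$$\varepsilon_S(g)=2u(1-s)+s\kappa u^2=2u-sv\le r.$$

Second, the target and source means of $Y\cdot\mathbf f$ are $(1-u-\tau,\,1-u)$ for $\mathbf f=g$, $(1-\tau,\,1)$ for $\mathbf f=\mathbf f_S$, and $(1,\,1-\tau)$ for $\mathbf f=\mathbf f_T$. Thus $\mathrm{TSF}=\tau\le t$.

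Third, only two products can have different means in the two domains. The absolute difference is $sv$ for $\|g\|^2$. For $g\cdot\mathbf f_T$ it is $s\tau\kappa u\le s\kappa u(1-u)\le sv$, since $\kappa\le2$. Thus $\mathrm{INV}=sv\le i$. $\square$

### A.3 Proof of Bound 3

For $p,q\in\Delta$ and any class $c$, we have $p\cdot q\le p_c+(1-q_c)$, that is,
$$q_c-p_c\le1-p\cdot q.\tag{6}$$

First, we prove (4). For $Y=e_c$, inequality (6) gives
$$(g-Y)\cdot(g-\tilde g)=\|g\|^2-g\cdot\tilde g+(\tilde g_c-g_c)\le L(g,\tilde g).$$
Therefore $\|g-Y\|^2\le L(g,\tilde g)+(g-Y)\cdot(\tilde g-Y)$. Taking expectations, Cauchy–Schwarz and (2) give
$$\varepsilon_T(g)\le\mathbb E_T[L(g,\tilde g)]+\sqrt\beta\,\varepsilon_T(g).$$
Rearranging, applying Lemma 1 with $q=\tilde g$, and using (2) again proves (4).

Second, we prove (5). Write
$$\|g-\tilde g\|^2=\|g\|^2-\|\tilde g\|^2-2\,\tilde g\cdot g+2\,\tilde g\cdot\tilde g .$$
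We move the first two terms to the weighted source with $\mathrm{INV}$, and the last two with $\widehat{\mathrm{TSF}}$. This gives
$$\mathbb E_T\|g-\tilde g\|^2\le\varepsilon_{w\cdot S}(g)-\varepsilon_{w\cdot S}(\tilde g)+2\,\mathrm{INV}+4\,\widehat{\mathrm{TSF}}\le2\,\mathrm{INV}+4\,\widehat{\mathrm{TSF}}.$$
Minkowski's inequality and (2) give $(1-\sqrt\beta)^2\varepsilon_T(g)\le\mathbb E_T\|g-\tilde g\|^2$. One more use of (2) proves (5). $\square$

### A.4 Proof of Proposition 2

Write $r=\varepsilon_{w\cdot S}(g)$, $i=\mathrm{INV}$, $t=\widehat{\mathrm{TSF}}$ and $\Gamma=\varepsilon_T(g)-\varepsilon_T(\tilde g)$.

**Sufficiency.** The set of valid constants is convex and closed under increasing any coordinate. It therefore suffices to treat $(2,2,4,0)$ and $(3,1,4,0)$. The first follows from (4), since $\frac1{1-\sqrt\beta}\le\frac2{1-\beta}$.

For the second, (6) and $2\tilde g\cdot\mathbf f_S\le\|\tilde g\|^2+1$ give
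$$\ell(g,Y)-\ell(\tilde g,Y)\le L(g,\tilde g)+1-\|\tilde g\|^2\le L(g,\tilde g)+2(1-\tilde g\cdot\mathbf f_S).$$
Since $w$ depends only on $Z$, $\mathbf f_S$ is also the regression function of $w\cdot S$. By (A3),
$$\mathbb E_T[1-\tilde g\cdot\mathbf f_S]\le\mathbb E_{w\cdot S}[1-Y\cdot\mathbf f_S]+t=\varepsilon_{w\cdot S}(\mathbf f_S)+t\le r+t .$$
With Lemma 1, this yields $\Gamma\le3r+i+4t$. Finally, (2) implies $\varepsilon_T(\tilde g)\le\frac\beta{1-\beta}\Gamma$.

**Necessity.** Take $C=2$, $\mathcal G=\{g,\tilde g\}$ and the critics of A.2. Encode $p\in\Delta$ by $x=p_1-p_2\in[-1,1]$. Scalar products become $(1+xx')/2$ and squared distances become $(x-x')^2/2$. With $f,f'$ ranging over the generators,
$$r=\tfrac12\mathbb E_S[1+g^2-2g\mathbf f_S],\qquad i=\tfrac12\max_{f,f'}\big|\mathbb E_T[ff']-\mathbb E_S[ff']\big|,\qquad t=\tfrac12\max_f\big|\mathbb E_T[\tilde gf]-\mathbb E_S[\mathbf f_Sf]\big|.$$

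We describe each point by its values $(g,\tilde g,\mathbf f_S,\mathbf f_T)$. Let $0<s<1/2$ and consider four problems.

- **I.** Both domains are concentrated at $(1,1-2s,1,-1)$.
- **II.** The target is as in I. The source is concentrated at $(\theta,\theta^3,\theta,-\theta)$, where $\theta=\sqrt{1-2s}$.
- **III.** Both domains give mass $1-s^2$ to $(1,1-2s,1-2s,-1)$ and mass $s^2$ to $(1,-1,1,-1)$.
- **IV.** Both domains give mass $\frac12-s^2$ to $(1,1,1,-1)$ and mass $s^2$ to $(1,-1,1,-1)$. The source gives mass $\frac12$ to $(1-2s,1,1,1)$. The target gives mass $\frac s2$ to $(-1,1,1,1)$ and mass $\frac{1-s}2$ to $(1,1,1,1)$.

Substitution gives the following values.

| Problem | $r$ | $\varepsilon_S(\tilde g)-r$ | $i$ | $t$ | $\varepsilon_T(g)$ | $\varepsilon_T(\tilde g)$ |
|---|---|---|---|---|---|---|
| I | $0$ | $2s^2$ | $0$ | $s$ | $2$ | $2(1-s)^2$ |
| II | $s$ | $2s^2\theta^2$ | $s$ | $0$ | $2$ | $2(1-s)^2$ |
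| III | $2s(1-s^2)$ | $2s^4$ | $0$ | $s^2$ | $2$ | $2(1-s^2)(1-s)^2$ |
| IV | $s^2$ | $s^2$ | $s-s^2$ | $s^2$ | $1+s$ | $1-2s^2$ |

In each problem, $g$ is the unique best source classifier and $\varepsilon_T(\mathbf f_T)=0$. Set $\beta=\varepsilon_T(\tilde g)/\varepsilon_T(g)\in(0,1)$. Then (3) reads $\Gamma\le ar+bi+ct$. Divide by $s$ and let $s\to0$. The four problems give, in order, $c\ge4$, $a+b\ge4$, $a\ge2$ and $b\ge1$.

**Items 2 and 3.** Problem I is valid for all $s\in(0,1)$. With $s=1-\sqrt\beta$, both sides of (4) equal $2\beta$. In Problem III, $i+2t=2s^2$ and $1-\sqrt\beta\sim s$, while $\varepsilon_T(\tilde g)\to2$. This proves item 3. $\square$

In Problem III, any critics with values in $[-1,1]^2$ give $i=0$ and $t\le2s^2$. For $s=0.1$ we have $\beta=0.8019$ and $\varepsilon_T(\tilde g)=1.6038$. The bound asserted in [1] is then at most $\frac{0.8019}{0.1981}(0.198+0.04)<0.97$.

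### A.5 Proof of Proposition 3

For every classifier $h$ and labelling $q$, the definition of $H$ gives
$$\varepsilon_q(h)\ge\mathbb E_T[H(q)].\tag{7}$$
Item 1 follows by taking the supremum over $q\in\mathcal Q_\beta$.

For item 2, apply (4) with target labels drawn from an arbitrary $q\in\mathcal Q_\beta$. Its right-hand side does not depend on $q$, and its left-hand side is at least $\mathbb E_T[H(q)]$ by (7).

For item 3, note that $V$ is nondecreasing. Let $\beta_k\downarrow\beta$ and choose $q_k\in\mathcal Q_{\beta_k}$ with $\mathbb E_T[H(q_k)]\ge V(\beta_k)-1/k$. Labellings form a bounded, closed, convex subset of $L^2(p_T;\mathbb R^C)$, so a subsequence converges weakly to a labelling $q$. Each risk is a continuous linear functional of the labelling, so $q\in\mathcal Q_\beta$.

The map $q\mapsto\mathbb E_T[H(q)]$ is concave and Lipschitz, hence weakly upper semicontinuous. Therefore $\lim_kV(\beta_k)\le\mathbb E_T[H(q)]\le V(\beta)$. $\square$

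### A.6 Proof of Bound 4

Write $G_{k,j}=q_k(x_k)\cdot R_j(x_k)$. The vector $\lambda_k$ and the functions $p_k,q_k$ depend only on $x_1,\dots,x_{k-1}$.

**First, we bound the risk of each iterate.** The saddle point property gives, for every $x$ and every label $y$,
$$\ell(p_k(x),y)-v_k(x)\cdot y\le H(q_k(x))-v_k(x)\cdot q_k(x).$$
The inductive bias says that $\mathbb E_T[R_j(X)\cdot Y]\le0$ for every $j$. Hence $\mathbb E_T[v_k(X)\cdot Y]\le0$, and
$$\varepsilon_T(p_k)\le\mathbb E_T[H(q_k)-v_k\cdot q_k].$$

Define the deterministic labelling $\bar q(x)=\frac1n\sum_k\mathbb E[q_k(x)]$, where the expectation is over the sample. We use the convexity of the loss, the concavity of $H$, and the independence of $x_k$ from the past to obtain
$$\mathbb E\,\varepsilon_T(\hat h)\le\mathbb E_T[H(\bar q)]-\frac1n\,\mathbb E\sum_k\lambda_k\cdot G_k.\tag{8}$$

**Second, we bound the last sum from below.** We have $|\eta G_{k,j}|\le1/6$, and $z-z^2\le\log(1+z)\le z$ for $z\ge-1/2$. Let $W_k=\sum_j\omega_{k,j}$, so that $W_{k+1}/W_k=1+\frac\eta\Lambda\lambda_k\cdot G_k$. Since $W_{n+1}\ge\omega_{n+1,j}$, for each $0\le j\le M$ we get
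$$\frac\eta\Lambda\sum_k\lambda_k\cdot G_k\ \ge\ \log\frac{W_{n+1}}{W_1}\ \ge\ \eta\sum_k\big(G_{k,j}-\eta G_{k,j}^2\big)-\log(M+1).\tag{9}$$

For $j\ge1$, write $G_{k,j}=A-B$, where $A=L(\tilde h_j(x_k),q_k(x_k))$ and $B=\beta L(h_j(x_k),q_k(x_k))$. Both lie in $[0,2]$, so $G_{k,j}^2\le2(A+B)$ and
$$G_{k,j}-\eta G_{k,j}^2\ge(1-2\eta)A-(1+2\eta)B .$$
The right-hand side is linear in $q_k(x_k)$. Its expectation, averaged over $k$, is therefore
$$K_j:=(1-2\eta)\,\varepsilon_{\bar q}(\tilde h_j)-(1+2\eta)\,\beta\,\varepsilon_{\bar q}(h_j).$$
Set $K_0=0$. Since $\Lambda/\eta=48/\gamma^2$, inequalities (8) and (9) give
$$\mathbb E\,\varepsilon_T(\hat h)\le\Big(\mathbb E_T[H(\bar q)]-\Lambda\max_{0\le j\le M}K_j\Big)+\frac{48\log(M+1)}{\gamma^2n}.\tag{10}$$

**Third, we bound the term in parentheses.** If $\bar q\in\mathcal Q_{(1+\gamma)\beta}$, it is at most $V((1+\gamma)\beta)$, because $K_0=0$.

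Otherwise, some $\varphi$ satisfies $\beta\,\varepsilon_{\bar q}(h_\varphi)<\varepsilon_{\bar q}(\tilde h_\varphi)/(1+\gamma)$. Define $K_\varphi$ in the same way as $K_j$. By the choice of $\eta$ and by (7),
$$K_\varphi\ge\frac{\gamma-2\eta(2+\gamma)}{1+\gamma}\,\varepsilon_{\bar q}(\tilde h_\varphi)\ge\frac\gamma4\,\varepsilon_{\bar q}(\tilde h_\varphi)\ge\frac1\Lambda\,\mathbb E_T[H(\bar q)].$$
The cover provides an index $j$ with $K_j\ge K_\varphi-2\delta$. The term in parentheses is then at most $2\Lambda\delta=8\delta/\gamma$.

In both cases it is at most $V((1+\gamma)\beta)+8\delta/\gamma$, and (10) gives the result. $\square$

### A.7 Proof of Proposition 4

**Construction.** Put $a=25\gamma\le1/8$ and $m=\min\{1,\log M/(32a^2n)\}$. An input is either a special point $\star$ or a pair $(\xi,\zeta)\in\{0,1\}^M\times\{\pm1\}^M$. Let $\varphi_j(\star)=\star$ and $\varphi_j(\xi,\zeta)=(\xi_j,\zeta_j)$.

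Take $\mathcal G=\{g,\tilde g\}$, with $g(\star)=\tilde g(\star)=e_1$ and
$$g(\xi_j,\zeta_j)=\Big(\frac{1-\xi_j}2,\frac{1-\xi_j}2,\xi_j\Big),\qquad\tilde g(\xi_j,\zeta_j)=\Big(\frac{1+a\zeta_j}2,\frac{1-a\zeta_j}2,0\Big).$$
Set $h_j=g\varphi_j$ and $\tilde h_j=\tilde g\varphi_j$. The source is concentrated on one input with $\xi=(1,\dots,1)$, labelled $e_3$. Thus $g$ is the best source classifier on every representation.

For $\sigma\in\{1,\dots,M\}$, the target $P_\sigma$ gives mass $1-m$ to $\star$, with label $e_1$. Conditionally on $X\ne\star$:

- all coordinates are independent, and $\zeta$ is uniform;
- $\xi_j$ has mean $\pi_0=(1+2a^2)/3$ for $j\ne\sigma$, and $\xi_\sigma$ has mean $\pi_1=\pi_0-4a/3$;
- the label is $e_1$ if $\zeta_\sigma=1$, and $e_2$ otherwise.

**First, the inductive bias holds.** Away from $\star$, the loss of $h_j$ is $(1+3\xi_j)/2$ and that of $\tilde h_j$ is $(a\zeta_j-\zeta_\sigma)^2/2$. Hence
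$$\varepsilon_T(h_\sigma)=m(1-a)^2=2\,\varepsilon_T(\tilde h_\sigma),\qquad\varepsilon_T(h_j)=m(1+a^2)=2\,\varepsilon_T(\tilde h_j)\quad(j\ne\sigma).$$

**Second, the value is small.** Let $D(x,y)=\ell(\tilde h_\sigma(x),y)-\frac12\ell(h_\sigma(x),y)$. It has mean zero under the true labels. Changing the label at $\star$ increases $D$ by $1$. Elsewhere, exchanging $e_1$ and $e_2$ increases $D$ by $2a$, and changing the label to $e_3$ increases it by $\frac12+a+\frac32\xi_\sigma\ge2a$.

Take $q\in\mathcal Q_{(1+\gamma)/2}$ and draw a label from $q(X)$. Let $u_0$ be the probability that $X=\star$ and this label differs from the true one. Let $u_1$ be the corresponding probability with $X\neq\star$. The constraint for $\varphi_\sigma$ gives
$$u_0+2au_1\le\mathbb E_q[D]\le\frac\gamma2\,\varepsilon_q(h_\sigma)\le\gamma(m+u_0).$$
Since $1-\gamma\ge2a$, we get $u_0+u_1\le\gamma m/(2a)$. The classifier that outputs the true label has risk $2(u_0+u_1)$ under $q$. By (7),
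$$V\big((1+\gamma)/2\big)\le\gamma m/a=0.04\,m.\tag{11}$$

**Third, every procedure has a larger risk.** Draw $\sigma$ uniformly, and draw a test input $(\xi,\zeta)$ conditioned to differ from $\star$. Let $O$ consist of the training sample, the random seed of the procedure and $\xi$. Let $\nu$ be the posterior law of $\sigma$ given $O$. The vector $\zeta$ is independent of $(O,\sigma)$.

Any prediction $p$ has loss at least $\frac12(p_1-p_2-\zeta_\sigma)^2$. Given $(O,\zeta)$, the sign $\zeta_\sigma$ has mean $\nu\cdot\zeta$, so the expected loss is at least $\frac12(1-(\nu\cdot\zeta)^2)$. Averaging over $\zeta$, the risk averaged over $\sigma$ satisfies
$$\mathbb E\,\varepsilon_T(\hat h)\ge\frac m2\big(1-\mathbb E\|\nu\|^2\big)\ge\frac m2\big(1-\mathbb E\max_j\nu_j\big).\tag{12}$$

Let $P_0$ be the input law in which every $\xi_j$ has mean $\pi_0$. Let $U_j$ be the likelihood ratio of $O$ under $P_j$ with respect to $P_0$. Put
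$$\chi=\frac{(\pi_0-\pi_1)^2}{\pi_0(1-\pi_0)}\le8a^2 .$$
We have $nm\chi\le\frac14\log M$ and $\chi\le\frac18\le\frac14\log M$. Therefore
$$\mathbb E_0[U_j^2]=(1+m\chi)^n(1+\chi)\le\sqrt M ,$$
and
$$\mathbb E\max_j\nu_j=\frac1M\,\mathbb E_0\max_jU_j\le\frac1M\Big(\sum_j\mathbb E_0[U_j^2]\Big)^{1/2}\le M^{-1/4}\le0.841 .$$

By (12), some $\sigma$ has $\mathbb E\,\varepsilon_T(\hat h)\ge0.079\,m$. Subtracting (11) leaves
$$0.039\,m=0.039\min\Big\{1,\frac{\log M}{20000\,\gamma^2n}\Big\}\ge10^{-6}\min\Big\{1,\frac{\log M}{\gamma^2n}\Big\}.\qquad\square$$
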